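\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\begin{document}
\title{Bar Charts Packing with Many Bars: Monotone versus Unimodal Charts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the Bar Charts Packing Problem (BCPP), bar charts (BCs) with at most $l$ bars must be placed in a unit-height strip of minimum length. Earlier guarantees concern two or three bars, or have a ratio that grows with $l$. We let $l$ be part of the input and prove that approximability depends on the shape of the BCs. For monotone BCs, we give a polynomial algorithm whose packing has length at most $C\cdot OPT+2^{O(\log^4 l)}$, where $OPT$ is the minimum length. Neither the constant $C$ nor the degree of the polynomial depends on $l$. For unimodal BCs, which first rise and then fall, we prove the opposite, assuming that NP is not contained in quasi-polynomial time. There is a $\gamma>0$ such that no polynomial algorithm guarantees the length $(\log l)^{\gamma}\,OPT+2^{(\log l)^{\kappa}}$ for any fixed $\kappa$. In particular, under this assumption, BCPP with unimodal BCs is not in APX.
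\end{abstract}

\section{Introduction}
Several oil production projects share one pipeline. The yearly output of a project, counted from its launch, is known and forms a bar chart (BC). The launch years must be chosen so that the pipeline is never overloaded and the last project ends as early as possible. Starting from this application \cite{Erzin20}, Erzin, Melidi, Nazarenko and Plotnikov \cite{Erzin21} introduced the Bar Charts Packing Problem (BCPP). For BCs with two bars they obtained a packing of length at most $2\,OPT+1$, where $OPT$ is the minimum length, and concluded that this case is in APX. For BCs with up to $l$ bars they gave a ratio linear in $l$, and they named long BCs as a direction for further research.

Later publications deal with short BCs. For two-bar charts with a bar higher than $1/2$, the estimate was improved to $\frac32\,OPT$ \cite{Big21}, $\frac{16}{11}\,OPT$ \cite{Shenmaier21} and $\frac43\,OPT+\frac23$ \cite{Kononov23}. Three-bar charts are treated in \cite{Three22}. A real project, however, lasts many years. What keeps its BC simple is its shape: the output declines from the start, or it grows to a peak and then declines. Every two-bar chart is monotone, so one may ask whether a constant ratio is due to the small number of bars or to the simple shape.

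Results on related problems do not settle this. If each BC has bars of equal height, BCPP becomes scheduling with one renewable resource, and a list algorithm has ratio 2 \cite{Garey75}. In $d$-dimensional vector bin packing, where items have no prescribed shape, the best asymptotic ratio for fixed $d$ is of order $\log d$ unless $P=NP$ \cite{Bansal09,Sandeep21}. In mixed-criticality scheduling, the required distance between two jobs depends on their levels \cite{Durr18}, but the demands of different jobs do not add up. For non-increasing BCs, a greedy algorithm is optimal once the order of the BCs is given \cite{Erzin20,Erzin21}. This does not tell us how to choose the order.

We prove the following two results, in which $l$ is part of the input. Here $QP$ is the class of problems solvable in deterministic time $2^{(\log N)^{O(1)}}$ on inputs of size $N$.
\begin{itemize}
\item Monotone BCs can be packed in polynomial time into a strip of length at most $C\cdot OPT+2^{O(\log^4 l)}$, where $C$ is an absolute constant (Theorem~\ref{th:mono}).
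\item Unless $NP\subseteq QP$, no polynomial algorithm packs unimodal BCs within the ratio $(\log l)^\gamma$, for some absolute $\gamma>0$, even with an additive term $2^{(\log l)^\kappa}$ for any fixed $\kappa$ (Theorem~\ref{th:uni}).
\end{itemize}
Thus, if $NP\not\subseteq QP$ and a quasi-polynomial additive term is allowed, a constant ratio is attainable for monotone BCs and is lost as soon as a BC may change direction once. In particular, the membership in APX shown in \cite{Erzin21} does not extend to single-peak production profiles.

The algorithm uses linear grouping \cite{Vega81}, multiplicative weights \cite{Plotkin95}, and a random thinning argument familiar from wireless scheduling \cite{Halldorsson12}. The new part is the proof that grouping is harmless. The usual shifting argument fails, because BCs with similar first bars may have unrelated tails. The lower bound starts from the reduction of Label Cover to Set Cover \cite{Lund94} and uses superimposed codes \cite{Kautz64}. Related low-dimensional embeddings of covering problems appear in \cite{Feldman09,Sandeep21}, and such codes were linked to piercing boxes in \cite{Trodler24}. The new part is a construction in which the left-to-right order of the BCs at $K$ different scales encodes a vertex of the $K$-dimensional cube.

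Section 2 gives the definitions. Section 3 describes the algorithm for monotone BCs, and Section 4 bounds the length of its packing. Section 5 proves the lower bound for unimodal BCs. Section 6 lists the questions that remain open.

\section{Formulation of the problem}
A strip of height 1 is divided into unit cells $1,2,\ldots$. BC $i$ is a sequence of $l_i\le l$ bars of unit width with rational heights $h_i^1,\ldots,h_i^{l_i}\in(0,1]$. All heights are listed in the input in binary. We assume $l=\max_i l_i\ge2$. Logarithms have base 2, and a \emph{power of two} may have any integer exponent.

\begin{definition}
A BC is \emph{monotone} if its heights are non-increasing or non-decreasing. It is \emph{unimodal} if they are non-decreasing up to some bar, the \emph{peak}, and non-increasing after it. It is \emph{big} if some bar is higher than $1/2$.
\end{definition}

\begin{definition}
A \emph{packing} $p$ puts the bars of each BC $i$ into the cells $p(i),\ldots,p(i)+l_i-1$. The \emph{load} of a cell is the total height of its bars. The packing is \emph{feasible} if no load exceeds 1. Its \emph{length} is the number of non-empty cells.
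\end{definition}

\textbf{BCPP asks for a feasible packing of minimum length.}

\medskip
Empty cells can be deleted, so an optimal packing occupies the cells $1,\ldots,OPT$. Throughout, $l$ and $OPT$ refer to the whole input. Both $l$ and the total height of all bars are at most $OPT$.

\section{Algorithm $M$ for monotone BCs}
Algorithm $M$ packs the non-increasing BCs and the remaining, non-decreasing, BCs in separate parts of the strip. The two tasks are mirror images, so we describe only the first.

\subsection{Small and big BCs}
BCs that are not big are packed separately by the greedy algorithm $G$ of \cite{Erzin21}. It takes them in any order and starts each one in the first feasible cell that is not to the left of the previous start.

\begin{lemma}\label{lem:small}
Algorithm $G$ packs non-increasing BCs that are not big into at most $3\,OPT$ cells.
\end{lemma}
\begin{proof}
From the previous start onward the load is non-increasing. Hence a cell is rejected only if its load exceeds $1/2$. Every cell before the last start was rejected, so there are at most $2\,OPT$ such cells. At most $l$ other cells are used. \qed
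\end{proof}

From now on, $S$ is the set of big non-increasing BCs and $n=|S|$. Define the \emph{tolerance} $\delta_i=1-h_i^1$ and the \emph{tail} $f_i(d)=h_i^{d+1}$ for $1\le d<l_i$, with $f_i(d)=0$ for $d\ge l_i$. The load can grow only in a cell where a BC starts. Therefore a packing of $S$ is feasible if and only if the starts are distinct and
\begin{equation}\label{eq:feas}
\sum_{j:\ p(j)<p(i)} f_j\bigl(p(i)-p(j)\bigr)\le\delta_i,\qquad i\in S.
\end{equation}
In particular, $n\le OPT$. If $\delta_i=0$, we replace it by a positive number smaller than every height, which gives an equivalent condition. Let $a_i$ be the power of two with $1\le a_i\delta_i<2$. Let $K\ge2$ be the least integer with $H:=2^K\ge l$. Then $H\le2\,OPT$.

\subsection{Types and patterns}
We use an integer $Q=2^{O(K^3)}$ that depends only on $K$ and is fixed in Section 4. Sort $S$ by $a_i$ and cut the list into at most $Q$ consecutive groups of at most $\lceil n/Q\rceil$ BCs. Let $\hat a_i$ be the largest value of $a$ in the group of $i$. For $e=0,\ldots,K-1$, let $\varphi_i(e)$ be $f_i(2^e)$ rounded up to the set
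$$\{2^{-r}/\hat a_j:\ j\in S,\ 0\le r\le K+1\}\cup\{\infty\}.$$
For all $i,j\in S$ we have
\begin{equation}\label{eq:round}
\hat a_i f_j(2^e)\le1\quad\Longrightarrow\quad \hat a_i\varphi_j(e)\le2\hat a_i f_j(2^e)+\frac1{2H}.
\end{equation}
The \emph{type} of $i$ is the pair $(\hat a_i,\varphi_i)$. The number of types is at most
$$\Theta:=Q\,\bigl(Q(K+2)+1\bigr)^K=2^{O(K^4)}.$$

\begin{definition}
A \emph{pattern} assigns types $\tau(u)$, possibly with repetitions, to some of the cells $u\in\{1,\ldots,H\}$ so that every occupied cell $u$ satisfies
$$\hat a_{\tau(u)}\sum_{v<u,\ v\ \mathrm{occupied}}\varphi_{\tau(v)}\bigl(\lfloor\log(u-v)\rfloor\bigr)\le1 .$$
\end{definition}

Suppose that we start BCs of the prescribed types in some of the occupied cells. By (\ref{eq:feas}), the result is a feasible packing, and its length is less than $2H$.

\subsection{Search for a pattern of large weight}
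Let each type have a weight that is zero or a power of two, not all weights being zero. A BC $i$ has the weight $w_i$ of its type. The weight of a set of BCs or of a pattern is the sum of the weights of its members. Call $i$ \emph{heavy} if $w_i\ge\max_j w_j/H$. Heavy BCs have at most $K+1$ distinct weights. Define the \emph{true price} $\lambda_i=w_ia_i$ and the \emph{rounded price} $\hat\lambda_i=w_i\hat a_i\ge\lambda_i$. For heavy BCs both are powers of two.

We fill the cells from right to left. A BC earns its weight, and it pays each BC to its right for the load it puts on that BC's first cell. Recent prices are accumulated in $K+1$ \emph{registers} $x_1,\ldots,x_{K+1}$, one for each scale of distance.

Registers take values in $F=\{0\}\cup\{u2^e:\ u,e\in\mathbb Z,\ H\le u<2H\}$. Write $\lceil z\rceil_F$ for $z$ rounded up to $F$. Then $\lceil z\rceil_F\le\theta z$, where $\theta=1+1/H$ and $\theta^H<3$. Put
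$$g_j(k)=f_j(2^{k-1})-f_j(2^k)\ge0,\qquad k=1,\ldots,K.$$
A \emph{play} consists of the steps $t=0,\ldots,H-1$. Step $t$ corresponds to the cell $H-t$ and has two parts.
\begin{enumerate}
\item Every register $k$ with $t\equiv2^k\pmod{2^{k+1}}$ is \emph{cleared}, that is, set to 0.
\item We either pass or choose a heavy BC $j$, possibly one chosen before. In the latter case we receive the \emph{gain}
\begin{equation}\label{eq:gain}
w_j-4\sum_{k=1}^K g_j(k)\,(x_k+x_{k+1}),
\end{equation}
and then every $x_k$ is replaced by $\lceil x_k+\hat\lambda_j\rceil_F$.
\end{enumerate}
Let $\Phi(t,x)$ be the maximum total gain of the steps $t,\ldots,H-1$ when step $t$ begins with the registers $x$. Put $\Phi(H,x)=0$ and $\Phi_0=\Phi(0,0)$. The function $\Phi$ is non-increasing in every $x_k$. Since passing is allowed,
\begin{equation}\label{eq:phi}
0\le\Phi(t,x)\le\Phi_0\qquad\text{and}\qquad\Phi_0\ge\max_i w_i .
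\end{equation}
Let $r_k(t)$ be the largest integer not exceeding $t$ that is congruent to $2^k$ modulo $2^{k+1}$. If $r_k(t)\ge0$, it is the step at which register $k$ was last cleared.

\begin{lemma}\label{lem:dp}
A pattern of weight at least $\Phi_0$ can be found in time $2^{O(K^4)}$ times a polynomial in the size of the input and the weights.
\end{lemma}
\begin{proof}
In a play that starts from zero registers, a non-zero register lies in $F\cap[\hat\lambda,3H\hat\lambda]$ for one of at most $Q(K+1)$ rounded prices $\hat\lambda$. So there are $2^{O(K^4)}$ reachable states, and dynamic programming finds an optimal play. Let $i_t$ be the BC chosen at step $t$. The sums below run over the steps without a pass.

The numbers $r_k(t)$ and $r_{k+1}(t)$ are distinct multiples of $2^k$, so one of them is at most $t-2^k$. Thus, in (\ref{eq:gain}), $x_k+x_{k+1}$ is at least the sum of the rounded prices of the previous $2^k$ steps. A step $s<t$ with $\lfloor\log(t-s)\rfloor=e$ is counted for all $k>e$, and $\sum_{k>e}g_j(k)=f_j(2^e)$. Hence
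$$\Phi_0\le\sum_s w_{i_s}(1-4\mu_s),\qquad\text{where}\quad
\mu_s=\hat a_{i_s}\sum_{t>s}f_{i_t}\bigl(2^{\lfloor\log(t-s)\rfloor}\bigr).$$
Keep only the steps with $\mu_s\le1/4$. Their total weight is at least $\Phi_0$. By (\ref{eq:round}), their types form a pattern, because $2\mu_s+H/(2H)\le1$. \qed
\end{proof}

\subsection{Packing the big BCs}
Let $n_\tau$ be the number of BCs of type $\tau$, and let $\eta=\lceil\log\Theta\rceil$. A type is \emph{frequent} if $n_\tau\ge\eta H$. Algorithm $M$ places the BCs of all other types one after another and gives these types weight zero.

It then collects patterns. Let $u_\tau$ be the number of cells of type $\tau$ in the patterns collected so far. While $u_\tau<n_\tau$ for some frequent type, the algorithm gives every frequent type the weight
$$w_\tau=2^{-\lceil\eta u_\tau/n_\tau\rceil-\lceil\log n_\tau\rceil}$$
and adds the pattern of Lemma~\ref{lem:dp}. Finally, it distributes the BCs of frequent types among the cells of their types and concatenates the resulting packings.

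\section{Accuracy of algorithm $M$}
We must show that $\Phi_0$ is large. The natural way is to follow an optimal packing, but such a packing justifies only the true prices, and $\hat\lambda_i$ may exceed $\lambda_i$ by any factor. We therefore follow it while adjusting the registers. Raising a register never increases $\Phi$. We lower registers only across a range in which $\Phi$ is almost constant, and we show that this is possible for all but a few BCs. The weights are fixed in Sections 4.1 and 4.2.

\subsection{Grids}
Fix $k\in\{1,\ldots,K+1\}$ and powers of two $b_{k+1},\ldots,b_{K+1}$. For each $t\in\{1,\ldots,H\}$ and each choice of $x_j\in F\cap[b_j,3Hb_j]$, $j>k$, consider the non-increasing function
\begin{equation}\label{eq:psi}
\psi(z)=\Phi\bigl(t,(z,\ldots,z,x_{k+1},\ldots,x_{K+1})\bigr).
\end{equation}
A power of two $z$ is a \emph{breakpoint} of $\psi$ if
$\lfloor H\psi(z/2)/\Phi_0\rfloor\ne\lfloor H\psi(z)/\Phi_0\rfloor$.
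By (\ref{eq:phi}), $\psi$ has at most $H$ breakpoints.

The \emph{seeds} are the breakpoints of all these functions, the numbers $b_{k+1},\ldots,b_{K+1}$, the least true price of a heavy BC, and the greatest rounded price of a heavy BC. Define the \emph{grid}
$$\Gamma_k(b_{k+1},\ldots,b_{K+1})=\{2^{-r}z:\ z\text{ is a seed},\ 0\le r\le K+3\}.$$
Each $x_j$ has at most $H(K+2)$ possible values, so a grid has $2^{O(K^2)}$ points.

A \emph{derivation} is a sequence of numbers in which each term belongs to a grid whose arguments all occur earlier in the sequence. (The grid $\Gamma_{K+1}$ has no arguments.) Put
$$Z=\{2^{-r}z:\ z\text{ occurs in a derivation of length at most }2K+3,\ 0\le r\le K\}.$$
Given the earlier terms, the next term has at most $(K+1)(2K+3)^K2^{O(K^2)}$ possible values. Hence $|Z|\le\zeta(K)$ for an explicit integer $\zeta(K)=2^{O(K^3)}$. This bound does not depend on the input, the weights or $Q$. We set
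$$Q=H(K+1)\zeta(K).$$

We now define an \emph{adjusted play}. Each register $x_k$ has a \emph{base} $b_k$, which is zero or a power of two. Both start at zero, and clearing sets both to zero. Passes and gains are as before. After a BC with the prices $\lambda\le\hat\lambda$ is chosen, we compute $y_k=\lceil x_k+\hat\lambda\rceil_F$ for all $k$. We then scan $k=K+1,K,\ldots,1$ and apply one of the following rules.
\begin{enumerate}
\item[(a)] If $b_k\ge\hat\lambda$, keep $b_k$ and set $x_k=y_k$.
\end{enumerate}
Otherwise we \emph{consult} the grid $\Gamma_k(b_{k+1},\ldots,b_{K+1})$, formed with the bases already updated. Let $z^-<\hat\lambda\le z^+$ be consecutive points of this grid. They exist by the choice of the last two seeds.
\begin{enumerate}
\item[(b)] If $z^+\le\max\{\lambda,b_1,\ldots,b_{k-1}\}$, set $b_k=z^+$ and $x_k=\max\{y_k,z^+\}$.
\item[(c)] If not, set $b_j=x_j=z^-$ for all $j\le k$ and stop the scan.
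\end{enumerate}

\begin{lemma}\label{lem:grid}
If $z$ is a point of a grid consulted in an adjusted play, then $2^{-r}z\in Z$ for $0\le r\le K$.
\end{lemma}
\begin{proof}
Call each assignment to a base by rule (b) or (c) a \emph{record}. A record is \emph{alive} until its base is assigned again or cleared. The \emph{parents} of a record in register $k$ are the records alive in the registers above $k$ just after it is made. The value of a record lies in a grid whose arguments are values of its parents. We use two observations.

First, the value of a record is at most the value of each parent. In rule (b), the bases above $k$ are grid points and are at least $\hat\lambda$, so they are at least $z^+$. In rule (c), each parent either equals $z^-$ or is at least $\hat\lambda$.

Second, suppose that $k<j$, that $b_k\le b_j$ before a scan, and that this scan assigns $b_j$. Then it also assigns $b_k$. This is clear if $b_j$ is assigned by (c). If it is assigned by (b), then $b_k\le b_j<\hat\lambda$, so (a) does not apply to $k$.

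Now suppose that $\Gamma_k$ is consulted at step $t$. Take a chain of records $\rho_0,\ldots,\rho_s$, where $\rho_0$ is alive in a register above $k$ and each later record is a parent of the previous one. Let $k_0<\dots<k_s$ be their registers. Let $t_0\ge\dots\ge t_s$ be the steps at which they were made, and put $t_{-1}=t$. The record $\rho_q$ stays alive from step $t_q$ through step $t_{q-1}$, so $t_{q-1}-t_q<2^{k_q+1}$. Summing over $q<s$ gives
$$t-t_{s-1}<2^{k_s+1}.$$
Hence register $k_s$ is cleared at most once in the steps $t_{s-1}+1,\ldots,t$. Moreover, $\rho_s$ is not overwritten in any of these steps. Indeed, such a step lies in $(t_q,t_{q-1}]$ for some $q<s$, and by the two observations $\rho_q$ would be overwritten too. So $\rho_s$ is either alive or was erased by the latest clearing of its register.

It follows that the alive records above $k$, together with all their ancestors, include at most two records per register. Their values, listed in decreasing order of registers, form a derivation of length at most $2K+2$. Any point of the consulted grid can be appended to it. \qed
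\end{proof}

\subsection{Following an optimal packing}
Call a heavy BC $i$ \emph{good} if no $z\in Z$ satisfies $\lambda_i\le z<\hat\lambda_i$.

\begin{lemma}\label{lem:adjust}
Consider an adjusted play that chooses only good BCs. Let $\Lambda_k(t)$ be the sum of the true prices of the BCs chosen at the steps $s$ with $0<t-s<2^{k+2}$. Then the registers used in (\ref{eq:gain}) at step $t$ satisfy $x_k\le9\Lambda_k(t)$, and the total gain is at most $2\Phi_0$.
\end{lemma}
\begin{proof}
Let a good BC with the prices $\lambda,\hat\lambda$ be chosen. Lemma~\ref{lem:grid} has two consequences. First, $z^-\in Z$ and $z^-<\hat\lambda$, so
\begin{equation}\label{eq:zminus}
z^-<\lambda .
\end{equation}
Second, if (a) or (b) is applied to $k$, then the resulting base $b_k\ge\hat\lambda$ satisfies
\begin{equation}\label{eq:negl}
\hat\lambda\le\lambda+b_k/H .
\end{equation}
Indeed, if $\hat\lambda>\lambda$, then $\hat\lambda/2\notin Z$. But $Z$ contains $b_k,b_k/2,\ldots,b_k/H$, so $\hat\lambda\le b_k/H$.

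Let $P_k$ be the sum of the true prices chosen since register $k$ was last cleared, or since the start of the play. After $t$ steps,
\begin{equation}\label{eq:inv}
b_k\le x_k\le\theta^t\,t\,b_k\qquad\text{and}\qquad x_k\le\theta^t\bigl((1+t/H)\,b_k+P_k\bigr).
\end{equation}
This follows by induction on $t$. After a clearing or after rule (c), we have $x_k=b_k$. Under (a) and (b), the base does not decrease and $y_k\le\theta(x_k+\hat\lambda)$. We then use $\hat\lambda\le b_k$ for the first upper bound and (\ref{eq:negl}) for the second.

Next, from the clearing at step $t$ to the end of that step, a non-zero base $b_k$ is at most the true price of some BC chosen at step $r_k(t)-2^{k+1}$ or later. Rule (c) preserves this by (\ref{eq:zminus}). Rule (b) preserves it because, for $j<k$,
$$r_j(t)-2^{j+1}>t-2^{j+2}\ge r_k(t)-2^{k+1}.$$
Since $r_k(t)>t-2^{k+1}$, both $b_k$ and $P_k$ are at most $\Lambda_k(t)$ when the gain is computed. By (\ref{eq:inv}), $x_k\le3(2b_k+P_k)\le9\Lambda_k(t)$.

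It remains to bound the gain. Let $x'$ be the registers after the scan of step $t$. We claim that
\begin{equation}\label{eq:loss}
\Phi(t+1,y)\ge\Phi(t+1,x')-\Phi_0/H .
\end{equation}
If (c) is not applied, then $y\le x'$ and the claim is clear. Suppose that (c) is applied at $k$. Then $\hat\lambda\le z^+$ and the old bases $b_1,\ldots,b_k$ are less than $z^+$. By (\ref{eq:inv}), $y_j\le4Hz^+$ for $j\le k$. Also $y_j\le x'_j$ for $j>k$. Let $\psi$ be the function (\ref{eq:psi}) for the step $t+1$ and the values $x'_{k+1},\ldots,x'_{K+1}$. By (\ref{eq:inv}), it is one of the functions that define the consulted grid. We have
$$\Phi(t+1,y)\ge\psi(4Hz^+)\qquad\text{and}\qquad\Phi(t+1,x')=\psi(z^-).$$
No breakpoint lies in $(z^-,z^+)$, because these two grid points are consecutive. A breakpoint in $[z^+,4Hz^+]$ would put $z^+/2$ into the grid. This is impossible, since $z^-<\lambda\le z^+/2$. Hence $\psi(z^-)-\psi(4Hz^+)<\Phi_0/H$, which proves (\ref{eq:loss}).

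Let $x$ be the registers at the beginning of step $t$. By the definition of $\Phi$, the gain of this step is at most $\Phi(t,x)-\Phi(t+1,y)$. By (\ref{eq:loss}), it is at most $\Phi(t,x)-\Phi(t+1,x')+\Phi_0/H$. The last bound also holds for a pass. Summing over the $H$ steps gives $2\Phi_0$. \qed
\end{proof}

\begin{lemma}\label{lem:main}
We have $w(S)\le C_0\,\Phi_0\,OPT/H$, where $C_0=21000$.
\end{lemma}
\begin{proof}
By (\ref{eq:phi}), the BCs that are not heavy weigh at most $n\Phi_0/H$ in total.

Fix $z\in Z$ and one of the at most $K+1$ heavy weights $w$. If $a_i\le z/w<\hat a_i$, then the group of $i$ has values on both sides of $z/w$. At most one group has this property. If it exists, then $n>Q$, so it has at most $2n/Q$ members. Thus at most $|Z|(K+1)\cdot2n/Q\le2n/H$ heavy BCs are not good. They weigh at most $2n\Phi_0/H$.

Let $W$ be the weight of the good BCs, and let $p$ be an optimal packing. For a set $U$ of good BCs, put
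$$v(U)=w(U)-72\sum_{i,j\in U:\ p(j)<p(i)}\lambda_i\,f_j\bigl(p(i)-p(j)\bigr).$$
If $U$ consists of all good BCs, then by (\ref{eq:feas}) the sum is at most $\sum_{i\in U}\lambda_i\delta_i\le2W$. Now include each good BC in $U$ independently with probability $1/288$. The expectation of $v(U)$ is at least $W/288-144W/288^2=W/576$. Fix a set $U$ with $v(U)\ge W/576$.

Mark each $i\in U$ in the cell $16p(i)$, and cut the strip into windows of $H$ cells. At most $16\,OPT/H+1\le18\,OPT/H$ windows are needed. Read each window from right to left as an adjusted play that chooses the marked BCs. By Lemma~\ref{lem:adjust}, a BC $j$ chosen at step $t$ gains at least
$$w_j-72\sum_{k=1}^K g_j(k)\,\Lambda_{k+1}(t).$$
A BC $i$ with $d=p(i)-p(j)>0$ contributes to $\Lambda_{k+1}(t)$ only if $16d<2^{k+3}$, that is, $d<2^{k-1}$. The sum of $g_j(k)$ over such $k$ is at most $f_j(d)$. So all the windows together gain at least $v(U)$. Each window gains at most $2\Phi_0$, and therefore
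$$W\le576\cdot2\cdot18\cdot\Phi_0\,OPT/H=20736\,\Phi_0\,OPT/H .$$
Adding the other BCs and using $n\le OPT$ completes the proof. \qed
\end{proof}

\subsection{The guaranteed estimate}
\begin{theorem}\label{th:mono}
There are an absolute constant $C$ and a deterministic polynomial algorithm that packs any set of monotone BCs with at most $l$ bars into a strip of length at most $C\cdot OPT+2^{O(\log^4 l)}$. The degree of the polynomial does not depend on $l$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:small} and symmetry, it suffices to consider the set $S$. The BCs of infrequent types occupy at most $\Theta\eta Hl=2^{O(K^4)}$ cells.

Put $\Psi=\sum_\tau2^{-\eta u_\tau/n_\tau}$, where the sum runs over the frequent types. Initially $\Psi\le2^\eta$. In each round, $n_\tau w_\tau$ lies between a quarter of the corresponding term and the whole term. Hence $w(S)\ge\Psi/4$. Let the new pattern have $c_\tau\le H$ cells of type $\tau$. Then $\eta c_\tau/n_\tau\le1$, and $1-2^{-z}\ge z/2$ for $z\in[0,1]$. By Lemmas~\ref{lem:dp} and~\ref{lem:main}, $\Psi$ decreases by at least
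$$\frac\eta2\sum_\tau w_\tau c_\tau\ \ge\ \frac\eta2\,\Phi_0\ \ge\ \frac{\eta H}{8C_0\,OPT}\,\Psi .$$
After $\lceil16C_0\,OPT/H\rceil$ rounds we would have $\Psi\le2^{-\eta}$, which implies $u_\tau\ge n_\tau$ for all frequent types. So the algorithm stops no later than that, and its patterns occupy at most $32C_0\,OPT+2H$ cells.

The running time is at most $2^{cK^4}$ times a polynomial in the input size, for an absolute constant $c$. If $n\ge2^{cK^4}$, this time is polynomial. Otherwise we simply place the BCs of $S$ one after another, which takes at most $nl=2^{O(K^4)}$ cells. \qed
\end{proof}

\begin{remark}
The proof gives $C<2\cdot10^6$, and we did not try to reduce this value. For a suitable constant $c$, the additive term is at most $OPT$ whenever $OPT\ge2^{c\log^4 l}$. On such inputs the ratio is constant in the usual sense.
\end{remark}

\section{BCPP with unimodal BCs}
A non-increasing BC obstructs only the BCs that start after it. A unimodal BC can demand free space on its left at one scale and on its right at another. We show that reconciling such demands is a hard covering problem. The notation of Sections 3 and 4 is not used here.

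\begin{definition}
A point $a\in\{L,R\}^K$ \emph{pierces} a word $\omega\in\{L,R,*\}^K$ if $\omega_k\in\{a_k,*\}$ for all $k$. For a set $\Omega$ of words, $\pi(\Omega)$ is the least number of points needed to pierce all of them.
\end{definition}

\subsection{Piercing words}
We use the following standard consequence of the PCP theorem \cite{Arora98} and the parallel repetition theorem \cite{Raz98}.

\begin{proposition}\label{prop:lc}
Given a 3-CNF formula of size $N$ and an integer $t\ge1$, one can build in time $N^{O(t)}$ a $D$-regular bipartite graph $(V,E)$, an alphabet $\Sigma$, and relations $R_e\subseteq\Sigma^2$, $e\in E$, with $D,|\Sigma|\le2^{O(t)}$ and the following properties. If the formula is satisfiable, some labeling $V\to\Sigma$ satisfies all the relations. Otherwise every labeling satisfies at most $2^{-t}|E|$ of them.
\end{proposition}

The version in \cite{Feige98} has left degree $d_1$ and right degree $d_2$. To make the degrees equal, replace each left vertex by $d_1$ copies, each right vertex by $d_2$ copies, and each edge by all edges between the copies of its ends. The best fraction of satisfied relations does not change.

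\begin{lemma}\label{lem:pierce}
Given a 3-CNF formula of size $N$, put $\alpha=\lceil\log N\rceil$. In time $2^{(\log N)^{O(1)}}$ one can build an integer $c$ and a set $\Omega$ of words of length $K\le(\log N)^{O(1)}$ such that $\pi(\Omega)\le c$ if the formula is satisfiable, and $\pi(\Omega)>\alpha c$ otherwise.
\end{lemma}
\begin{proof}
Apply Proposition~\ref{prop:lc} with the least $t$ such that $2^t>128\alpha^2$. Put $r=2|\Sigma|$, and take a prime $q$ with $8\alpha r^2\le q\le16\alpha r^2$. The numbers $D$, $r$ and $q$ are all at most $(\log N)^{O(1)}$. Put $c=|V|q$.

\smallskip\emph{Sites, lines and requests.}
A \emph{site} is a triple $(e,x,y)\in E\times\mathbb F_q^2$. Assign distinct slopes in $\mathbb F_q$ to the $r$ pairs consisting of a side of the graph and a label. For $v\in V$, $a\in\Sigma$ and $g\in\mathbb F_q$, the \emph{line} $(v,a,g)$ is the set of sites $(e,x,y)$ with $v\in e$ and $y=\sigma x+g$. Here $\sigma$ is the slope assigned to the side of $v$ and the label $a$. A line has $Dq$ sites, and each site lies on $r$ lines. Two distinct lines share at most one site on each edge, and hence at most $D$ sites in total.

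A \emph{request} is a pair $(s,Y)$, where $s$ is a site on an edge $e=(u,v)$ with left end $u$, and $Y\subseteq\Sigma$. A line through $s$ is \emph{allowed} for this request in two cases:
\begin{itemize}
\item it is $(u,a,g)$ with $a\in Y$;
\item it is $(v,b,g)$, and $(a,b)\in R_e$ for some $a\notin Y$.
\end{itemize}
Let $T(s,Y)$ be the union of $\{s\}$ and the allowed lines. A set $A$ of sites \emph{serves} the request if $s\in A\subseteq T(s,Y)$. We first estimate how many sets are needed to serve all requests.

\smallskip\emph{Satisfiable formula.}
Let $(a_v)$ be a labeling that satisfies all relations. Take the $c$ lines $(v,a_v,g)$. For a request $(s,Y)$ on an edge $(u,v)$, the line of $u$ through $s$ is allowed if $a_u\in Y$. Otherwise the line of $v$ through $s$ is allowed. So $c$ sets suffice.

\smallskip\emph{Unsatisfiable formula.}
Suppose that at most $\alpha c$ sets serve all requests, each of them serving at least one. Call a set \emph{small} if it has at most $r^2D$ sites. Since $|E|=|V|D/2$, the small sets together contain at most $\alpha cr^2D\le|E|q^2/4$ sites.

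Any other set $A$ is contained in a union of $r$ lines, so it shares more than $rD$ sites with one of them. Select one such line for $A$. This line is allowed for every request $(s,Y)$ served by $A$. Indeed, $T(s,Y)$ is then a union of at most $r$ allowed lines, and any other line meets this union in at most $rD$ sites.

At most $\alpha|V|q$ lines are selected. So at most $|V|/8$ vertices have more than $8\alpha q$ selected lines, and these vertices are incident to at most $|E|/4$ edges. Discard the sites on these edges and the sites in small sets. At least $|E|q^2/2$ sites remain.

Take a remaining site $s$ on an edge $e=(u,v)$. Let $Y$ consist of the labels that do not occur on the selected lines of $u$ through $s$. Some selected line is allowed for $(s,Y)$, and it cannot be a line of $u$. Hence $s$ lies on selected lines $(u,a,g)$ and $(v,b,g')$ with $(a,b)\in R_e$. The edge and these two lines determine $s$.

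Now give each vertex the label of one of its selected lines, chosen uniformly and independently. A vertex with no selected line gets any label. The expected number of satisfied relations is at least
$$\frac{|E|q^2}{2}\cdot\frac1{(8\alpha q)^2}=\frac{|E|}{128\alpha^2}>2^{-t}|E|,$$
a contradiction. So more than $\alpha c$ sets are needed.

\smallskip\emph{From requests to words.}
Every set $T(s,Y)$ has at most $\Delta=rDq$ sites. Let $d=\lceil\log(|E|q^2)\rceil$, and take a prime $q'$ with $\Delta d<q'\le2\Delta d$. Following \cite{Kautz64}, give the sites distinct polynomials of degree less than $d$ over $\mathbb F_{q'}$. Let $J(s)\subseteq\mathbb F_{q'}^2$ be the graph of the polynomial of $s$, and put $J(A)=\bigcup_{s\in A}J(s)$. Two graphs share fewer than $d$ points. Therefore
\begin{equation}\label{eq:code}
|T|\le\Delta\ \text{ and }\ J(s)\subseteq J(T)\quad\Longrightarrow\quad s\in T.
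\end{equation}
Index the $K=q'^2$ coordinates by $\mathbb F_{q'}^2$. The word of a request $(s,Y)$ has $L$ on $J(s)$, $R$ outside $J(T(s,Y))$, and $*$ elsewhere. Let $\Omega$ be the set of these words. There are at most $|E|q^22^{|\Sigma|}$ of them.

Identify a point with the set $P$ of its coordinates equal to $L$. It pierces the word of $(s,Y)$ exactly when $J(s)\subseteq P\subseteq J(T(s,Y))$. If $A$ serves a request, then $J(A)$ pierces its word. Conversely, if $P$ pierces the word of a request, then by (\ref{eq:code}) the set $\{s':J(s')\subseteq P\}$ serves that request. So $\pi(\Omega)$ equals the least number of sets that serve all requests. \qed
\end{proof}

\subsection{From words to BCs}
Take $\Omega$, $K$, $c$ and $\alpha$ from Lemma~\ref{lem:pierce}, and let $m=|\Omega|$. Let $U\ge1$ be an integer, to be chosen later. Put
$$B=4\alpha cK^2,\qquad X=UB^K,\qquad s_0=Km,\qquad s_k=mB^k\quad(1\le k\le K).$$
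Each $s_k$ with $k<K$ divides $s_{k+1}$. The integers $x=0,\ldots,X-1$ are called \emph{classes}. A \emph{$k$-group} is a set of $B^k$ classes with the same value of $\lfloor x/B^k\rfloor$. Put
$$\nu_0(x)=x+1,\qquad\nu_k(x)=\bigl(\lfloor x/B^{k-1}\rfloor+1\bigr)B^{k-1}\quad(1\le k\le K).$$
For $k\ge1$, the inequality $z\ge\nu_k(x)$ says that $z$ lies in a later $(k-1)$-group than $x$. The sequence $\nu_k(x)$ is non-decreasing in $k$.

We create one BC $(x,\omega)$ for each class $x$ and each word $\omega\in\Omega$, so there are $n=mX$ BCs. Let $\delta_y=(2n)^{-y-1}$ for integers $y\ge0$. The peak of $(x,\omega)$ has height $1-\delta_x$. To define the bar at distance $d\ge1$ from the peak on the side $\sigma\in\{L,R\}$ (left or right), take the least index
$$k\in\{0\}\cup\{j:\ \omega_j=\sigma\}\quad\text{with}\quad s_k\ge d.$$
The bar has height $2\delta_{\nu_k(x)}$. If there is no such index, the BC has ended on that side. Every BC is unimodal and has at most $2s_K+1$ bars.

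\begin{lemma}\label{lem:feas}
A packing of these BCs is feasible if and only if the peaks lie in distinct cells and every BC $(x,\omega)$ satisfies the following conditions.
\begin{enumerate}
\item[(i)] No peak of a class greater than $x$ is within distance $s_0$ of its peak.
\item[(ii)] If $\omega_k=\sigma\in\{L,R\}$, then no peak of a class at least $\nu_k(x)$ is within distance $s_k$ of its peak on the side $\sigma$.
\end{enumerate}
\end{lemma}
\begin{proof}
Two peaks do not fit into one cell. A cell without a peak has load at most $2n\delta_1<1$. Consider a cell with one peak, of class $z$. It overflows if it contains a bar of height $2\delta_y$ with $y\le z$. Otherwise its other bars have total height at most $2n\delta_{z+1}=\delta_z$, so they fit. Since $\nu_k(x)$ is non-decreasing in $k$, conditions (i) and (ii) say exactly that the first case never occurs. \qed
\end{proof}

\begin{lemma}\label{lem:yes}
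If $\pi(\Omega)\le c$, then $OPT\le4cs_0X$.
\end{lemma}
\begin{proof}
Assign each word to one of at most $c$ points that pierces it. Fix such a point $a$, and consider the BCs whose words are assigned to $a$. We arrange their peaks recursively.

The at most $m$ peaks of one class occupy consecutive cells. For a $k$-group with $k\ge1$, we place the arrangements of its $B$ subgroups side by side and separate neighbors by $s_{k-1}$ cells without peaks. The subgroups go from left to right in increasing order if $a_k=L$, and in decreasing order if $a_k=R$.

Consider a BC $(x,\omega)$ and a peak of a class $z>x$ in the same $K$-group. Let $k$ be the least index such that $x$ and $z$ lie in one $k$-group. The two peaks are more than $s_{k-1}$ apart. This gives (i), and also (ii) for the indices below $k$. Condition (ii) holds for $k$, because $\omega_k\in\{a_k,*\}$ and the peak of $z$ lies on the side opposite to $a_k$. It holds for $j>k$ because $z<\nu_j(x)$.

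The width $W_k$ of the arrangement of a $k$-group satisfies $W_0\le m$ and $W_k\le B(W_{k-1}+s_{k-1})$. Hence
$$W_K\le B^K\Bigl(m+\sum_{k=0}^{K-1}s_kB^{-k}\Bigr)=2s_0B^K.$$
With $s_K$ extra cells at each end, all the bars fit into $4s_0B^K$ cells. We use a separate part of the strip for each of the at most $c$ points and each of the $U$ groups of $B^K$ classes. \qed
\end{proof}

\begin{lemma}\label{lem:no}
If $\pi(\Omega)>\alpha c$, then $OPT>\alpha cs_0X/2$.
\end{lemma}
\begin{proof}
Suppose that a feasible packing lies in the first $\alpha cs_0X/2$ cells. For each $k=0,\ldots,K$, cut these cells from left to right into \emph{$k$-segments} of $s_k$ cells; the last one may be shorter. There are exactly $\alpha cX/2$ segments for $k=0$, and each of them lies inside one $k$-segment for every $k$. For $k\ge1$, the number of $k$-segments is at most
$$\frac{\alpha cKX}{2B^k}+1\le\frac{\alpha cKX}{B^k}.$$

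For each $k\ge1$ and each $k$-segment that contains a peak, take the greatest class with a peak in that segment and mark its whole $(k-1)$-group. The total number of marked classes is at most
$$\sum_{k=1}^K\frac{\alpha cKX}{B^k}\,B^{k-1}=\frac{\alpha cK^2X}{B}=\frac X4 .$$

Let $x$ be an unmarked class, and let $I$ be a 0-segment that contains a peak of class $x$. By (i), all peaks in $I$ have class $x$. Fix $k\ge1$. Since $x$ is unmarked, the $k$-segment containing $I$ has a peak of a class at least $\nu_k(x)$. This peak is outside $I$ and within distance $s_k$ of every cell of $I$. Put $a_k=L$ if it is to the right of $I$, and $a_k=R$ otherwise. By (ii), every BC $(x,\omega)$ with its peak in $I$ has $\omega_k\in\{a_k,*\}$. So the single point $a=(a_1,\ldots,a_K)$ pierces the words of all these BCs.

Consequently, the peaks of an unmarked class meet at least $\pi(\Omega)>\alpha c$ different 0-segments. Different classes use different 0-segments. Thus there are more than $\frac34\alpha cX$ such segments, a contradiction. \qed
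\end{proof}

\begin{theorem}\label{th:uni}
There is an absolute constant $\gamma>0$ with the following property. Suppose that, for some fixed $\kappa>0$, a polynomial or quasi-polynomial algorithm packs every set of unimodal BCs into a strip of length at most
$$(\log l)^\gamma\,OPT+2^{(\log l)^\kappa}.$$
Then $NP\subseteq QP$. In particular, BCPP with unimodal BCs is not in APX unless $NP\subseteq QP$.
\end{theorem}
\begin{proof}
Apply the construction to a formula of size $N$. Put $\bar l=2s_K+1\ge l$. This number does not depend on $U$. For large $N$,
$$\log\bar l=O(\log m+K\log B)\le(\log N)^\beta$$
with an absolute constant $\beta$. Put $\gamma=1/(2\beta)$. Then $(\log l)^\gamma\le\sqrt{\log N}\le\alpha/16$ for large $N$. We may assume that $\kappa$ is an integer, and we choose $U=2^{\lceil\log\bar l\rceil^\kappa}$.

The instance has $mX$ BCs with at most $\bar l$ bars each, and every height has $O(X\log n)$ bits. So it can be built, and the assumed algorithm can be run on it, in time $2^{(\log N)^{O(1)}}$. If the formula is satisfiable, then by Lemmas~\ref{lem:pierce} and~\ref{lem:yes} the algorithm returns a packing of length at most
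$$\frac\alpha{16}\cdot4cs_0X+U\le\frac{\alpha cs_0X}2 .$$
If the formula is unsatisfiable, then by Lemmas~\ref{lem:pierce} and~\ref{lem:no} no such packing exists. So satisfiability is decided in quasi-polynomial time. The same argument applies to an algorithm with a constant ratio, because any constant is at most $\alpha/16$ for large $N$. \qed
\end{proof}

\begin{remark}
The hard BCs have one bar close to the full height of the strip. Their other bars are very low, and most heights are exponentially small in the number of classes. Theorem~\ref{th:uni} makes no claim about inputs whose heights have a small common denominator, or about packings that may slightly exceed the capacity.
\end{remark}

\section{Conclusion}
The constant ratio known for two-bar charts extends to monotone BCs with any number of bars, at the cost of an additive term $2^{O(\log^4 l)}$. Unless $NP\subseteq QP$, it does not extend to unimodal BCs. For them, a factor $(\log l)^\gamma$ is unavoidable even with an additive term of this kind.

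Three questions remain open. We do not know whether the additive term for monotone BCs can be reduced to $O(l)$, which would put this case in APX. We have not determined the best exponent $\gamma$. Finally, it would be good to exclude a constant ratio for unimodal BCs assuming only $P\ne NP$.

\begin{thebibliography}{99}
\bibitem{Arora98} Arora S., Lund C., Motwani R., Sudan M., Szegedy M.: Proof verification and the hardness of approximation problems. J. ACM \textbf{45}(3), 501--555 (1998)

\bibitem{Bansal09} Bansal N., Caprara A., Sviridenko M.: A new approximation method for set covering problems, with applications to multidimensional bin packing. SIAM J. Comput. \textbf{39}(4), 1256--1278 (2009)

\bibitem{Durr18} D\"urr C., Hanz\'alek Z., Konrad C., Seddik Y., Sitters R., V\'asquez \'O.C., Woeginger G.: The triangle scheduling problem. arXiv:1602.04365 (2016)

\bibitem{Erzin20} Erzin A., et al.: Optimal investment in the development of oil and gas field. MOTOR 2020. CCIS \textbf{1275}, 336--349 (2020)

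\bibitem{Kononov23} Erzin A.I., Kononov A.V., Melidi G.E., Nazarenko S.A.: A 4/3 OPT+2/3 approximation for big two-bar charts packing problem. J. Math. Sci. \textbf{269}(6), 813--822 (2023)

\bibitem{Erzin21} Erzin A., Melidi G., Nazarenko S., Plotnikov R.: Two-bar charts packing problem. Optimization Letters, doi:10.1007/s11590-020-01657-1; arXiv:2005.14195 (2020)

\bibitem{Big21} Erzin A., Melidi G., Nazarenko S., Plotnikov R.: A 3/2-approximation for big two-bar charts packing. J. Comb. Optim. \textbf{42}(1), 71--84 (2021)

\bibitem{Three22} Erzin A., Sharankhaev K.: Three-bar charts packing problem. OPTIMA 2022. CCIS \textbf{1739}, doi:10.1007/978-3-031-22990-9\_5

\bibitem{Shenmaier21} Erzin A., Shenmaier V.: An improved approximation for packing big two-bar charts. arXiv:2101.00470 (2021)

\bibitem{Feige98} Feige U.: A threshold of $\ln n$ for approximating set cover. J. ACM \textbf{45}(4), 634--652 (1998)

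\bibitem{Feldman09} Feldman V.: Hardness of approximate two-level logic minimization and PAC learning with membership queries. J. Comput. Syst. Sci. \textbf{75}(1), 13--26 (2009)

\bibitem{Vega81} Fernandez de la Vega W., Lueker G.S.: Bin packing can be solved within $1+\varepsilon$ in linear time. Combinatorica \textbf{1}(4), 349--355 (1981)

\bibitem{Garey75} Garey M.R., Graham R.L.: Bounds for multiprocessor scheduling with resource constraints. SIAM J. Comput. \textbf{4}(2), 187--200 (1975)

\bibitem{Halldorsson12} Halld\'orsson M.M., Mitra P.: Wireless capacity and admission control in cognitive radio. In: Proc. IEEE INFOCOM (2012)

\bibitem{Kautz64} Kautz W.H., Singleton R.C.: Nonrandom binary superimposed codes. IEEE Trans. Inf. Theory \textbf{10}(4), 363--377 (1964)

\bibitem{Lund94} Lund C., Yannakakis M.: On the hardness of approximating minimization problems. J. ACM \textbf{41}(5), 960--981 (1994)

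\bibitem{Plotkin95} Plotkin S.A., Shmoys D.B., Tardos \'E.: Fast approximation algorithms for fractional packing and covering problems. Math. Oper. Res. \textbf{20}(2), 257--301 (1995)

\bibitem{Raz98} Raz R.: A parallel repetition theorem. SIAM J. Comput. \textbf{27}(3), 763--803 (1998)

\bibitem{Sandeep21} Sandeep S.: Almost optimal inapproximability of multidimensional packing problems. In: Proc. 62nd IEEE FOCS (2021)

\bibitem{Trodler24} Tr\"odler M., Volec J., Vyb\'iral J.: A tight lower bound on the minimal dispersion. Eur. J. Combin. \textbf{120} (2024)
\end{thebibliography}
\end{document}
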